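# Approximation Thresholds for Reordering Unit-Time Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how well the shortest parallel execution of a plan can be approximated when its $n$ actions may be reordered freely. Actions are propositional and take unit time, and all lower bounds assume P ≠ NP. Bäckström proved the problem NP-hard even for total-order plans with toggling unary actions, none of which is redundant. Taking the last condition to mean that no proper subsequence of the plan is valid, it is shown that the ratio $n/6$ is achievable for this class when $n\ge 6$, while $(n-n^{\varepsilon})/6$ is not achievable for any $\varepsilon>0$. For unrestricted propositional plans the best ratio is exactly $n/3$. In fact, it is NP-hard to tell a plan that can be reordered to run in three steps from one that has no other valid ordering. It is also shown that the minimum number of ordering constraints cannot be approximated within $n^{2-\varepsilon}$ under reordering, or within $n^{1-\varepsilon}$ under deordering.

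## 1. Introduction

A plan is often delivered as a sequence of actions, even though many of these could be carried out simultaneously. To exploit this, the order must be revised. One may *deorder* the plan, by only dropping ordering constraints, or *reorder* it, by choosing any valid order on the same actions. Reordering can give much faster executions, but finding the best one is NP-hard. It is natural to ask how much of the possible gain an efficient algorithm can secure.

The standard results on this question are due to Bäckström (1998). His Theorem 7.10 shows that minimum parallel reordering is NP-hard even for total-order plans with toggling unary actions, under unit time and simple concurrency and with no redundant actions. The proof separates length 8 from length 9, and so excludes ratios below $9/8$. His Theorem 6.10 uses graph colouring and, combined with Zuckerman (2007), excludes the ratio $n^{1-\varepsilon}$ for plans with $n$ actions. That reduction needs either more complex actions or freely chosen non-concurrency constraints, and it leaves room for ratios like $n/\log n$.

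This article replaces both bounds by linear ones and gives algorithms that match them, including the leading constant. Table 1 summarises the results.

| Problem | Previously excluded | Excluded here | Achievable |
|---|---|---|---|
| Parallel reordering, restricted plans | below $9/8$ | $(n-n^\varepsilon)/6$ | $n/6$ |
| Parallel reordering, all plans | $n^{1-\varepsilon}$ | below $n/3$ | $n/3$ |
| Minimum-constrained reordering | logarithmic | $n^{2-\varepsilon}$ | $n^2/2$ (trivial) |
| Minimum-constrained deordering | logarithmic | $n^{1-\varepsilon}$ | $n^2/2$ (trivial) |

Table 1: Approximation ratios for propositional unit-time plans and large $n$. Restricted plans are totally ordered, toggling and unary and have no valid proper subsequence. The lower bounds in the first row use only the constraints required by simple concurrency.

The main result is the first row, which reflects an abrupt change between lengths five and six. Suppose that only actions with conflicting conditions are kept from running together. If a restricted plan can be reordered to run in five steps, then a reordering that runs in nine steps can be found in polynomial time. If it can be reordered to run in six steps, then it is NP-hard to reach even $n-n^\varepsilon$ steps.

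Section 2 illustrates where the linear gap comes from, and Section 3 fixes the formalism. Section 4 treats least constrained plans and introduces a construction that is reused later. Parallel plans are defined in Section 5. Sections 6 and 7 establish the thresholds $n/3$ and $n/6$. Related work, a discussion and conclusions follow in Sections 8 to 10.

## 2. Example

Consider a workshop with $N$ benches in a row. The job at bench $i$ has three actions: fetch a tool ($U_i^+$), use it ($u_i$) and return it ($U_i^-$). Space is limited, so tool $i$ cannot be used while tool $i+1$ is out, and it cannot be returned while tool $i-1$ is out. There are two more actions. Action $d$ closes the issue desk, after which no tool can be fetched. Action $r$ opens the returns desk, before which no tool can be returned.

If $r$ may precede $d$, then six steps suffice for any $N$, as shown in Table 2.

| Step | 1 | 2 | 3 | 4 | 5 | 6 |
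|---|---|---|---|---|---|---|
| Odd benches | $U_i^+$ | $u_i$ | $U_i^-$ | | | |
| Even benches | | | | $U_i^+$ | $u_i$ | $U_i^-$ |
| Desks | | $r$ | | | $d$ | |

Table 2: A fast execution of the workshop plan.

If $d$ precedes $r$, then all tools are out at the same time. They must then be returned one by one from left to right, and each must have been used before the next was fetched. Almost the whole plan becomes sequential.

A single ordering decision thus separates six steps from about $n$ steps. Appendix A makes this decision depend on whether a formula is satisfiable, without using more than the six steps already available.

## 3. Planning Formalism

All results concern the Ground TWEAK (GT) formalism, a version of propositional STRIPS (Chapman, 1987; Bäckström, 1998).

**Definition 3.1** *An* action *$a$ has two consistent sets of literals, $pre(a)$ and $post(a)$. It is executable in a state $S$, also a consistent set of literals, iff $pre(a)\subseteq S$. The resulting state is $(S-\{\neg l\mid l\in post(a)\})\cup post(a)$. Given an initial state $I$ and a goal $G$, an action sequence is* valid *iff it can be executed from $I$ and ends in a state containing $G$.*

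An action *produces* the literals in its postcondition and *threatens* their negations. Distinct actions may have identical conditions. The sets $I$ and $G$ always accompany a plan and are left implicit. A *sequencing* of a set $A$ of actions lists each of them once, and $a<b$ means that $a$ precedes $b$ in the sequencing at hand. Throughout, $n=|A|$.

**Definition 3.2** *A* plan *is a pair $P=\langle A,\prec\rangle$, where $\prec$ is a strict, transitively closed partial order. It is* valid *iff all its topological sortings are. A* reordering *of a valid plan $P$ is a valid plan $\langle A,\prec'\rangle$, and it is a* deordering *iff ${\prec'}\subseteq{\prec}$. A valid total-order plan is* irredundant *iff none of its proper subsequences is valid.*

Irredundant plans are the perfectly justified plans of Fink and Yang (1992). Validity of GT plans can be tested in polynomial time (Chapman, 1987; Nebel & Bäckström, 1994). Since a partial order is the intersection of its topological sortings, the following holds.

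**Observation 3.3** *If $a<b$ in every valid sequencing of $A$, then $a\prec b$ in every valid plan $\langle A,\prec\rangle$.*

Input plans are always valid. A problem is *approximable within* $\rho(n)$ if a polynomial-time algorithm always returns a solution costing at most $\rho(n)$ times the optimum. The negative results below hold even if this guarantee is required only for large $n$.

## 4. Least Constrained Plans

The problems MINIMUM-CONSTRAINED REORDERING and MINIMUM-CONSTRAINED DEORDERING ask for a reordering and a deordering, respectively, with as few ordered pairs as possible. The reductions here and in Section 6 are assembled from two kinds of requirements.

**Definition 4.1** *Let $y$ be an action and $B$ a set of other actions. Each of the following requirements introduces a new, initially false atom $p$, which is produced by every member of $B$.*

1. *The requirement $before(y,B)$ adds $p$ to $pre(y)$.*
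2. *The requirement $after(y,B)$ adds $\neg p$ to $post(y)$ and $p$ to the goal.*

A sequencing *meets* $before(y,B)$ if some member of $B$ precedes $y$, and it meets $after(y,B)$ if some member of $B$ follows $y$. In a plan built from requirements, each action is also given a private, initially false goal atom to produce. Such a plan has only positive preconditions and no action can be omitted. A sequencing of it is valid iff it meets all the requirements.

Let $\varphi$ be a 3CNF formula with $k$ variables. The *switch* for $\varphi$ has the actions $s$, $e$ and $y_0$ and one action $b_l$ for each of the $2k$ literals $l$. Its requirements are:

- (S1) $before(y_0,\{s,e\})$ and $after(y_0,\{s,e\})$;
- (S2) $before(y_0,\{b_l\mid l\in C\}\cup\{s\})$ for each clause $C$;
- (S3) $after(y_0,\{b_v,b_{\neg v},e\})$ for each variable $v$.

**Lemma 4.2**

1. *Every sequencing with $s<y_0<e$ meets S1–S3.*
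2. *Given a model of $\varphi$, S1–S3 are met whenever $e$ and the actions of the true literals precede $y_0$, while $s$ and the actions of the false literals follow $y_0$.*
3. *If $\varphi$ is unsatisfiable, then $s<y_0<e$ in every sequencing that meets S1–S3.*

**Proof:** The first two parts are immediate. For the third, S1 leaves $e<y_0<s$ as the only alternative. In that case consider the literals $l$ with $b_l<y_0$. They include a literal of every clause by S2, and no complementary pair by S3. Hence $\varphi$ is satisfiable. □

**Theorem 4.3** *Let $\varepsilon>0$. Unless P = NP,* MINIMUM-CONSTRAINED REORDERING *is not approximable within $n^{2-\varepsilon}$ and* MINIMUM-CONSTRAINED DEORDERING *is not approximable within $n^{1-\varepsilon}$. This holds even for irredundant total-order GT plans with positive preconditions.*

**Proof:** Both reductions are from 3SAT. Fix an integer $c>2/\varepsilon$ and let $K=2k+3$ and $N=K^c$. Both plans below have $n\le 3N$ actions.

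*Reordering.* Extend the switch with actions $f_i$ and $g_i$ and the requirements $before(y_0,\{f_i,e\})$ and $after(y_0,\{g_i,s\})$, for $1\le i\le N$. The input plan lists $s$, the $f_i$, $y_0$, the $g_i$, the $b_l$ and $e$, in this order. It is valid.

If $\varphi$ is satisfiable, order the switch as in Lemma 4.2(2) and leave the other actions unordered. The new requirements are met by $e$ and $s$, so this is a reordering with at most $K^2$ pairs. If $\varphi$ is unsatisfiable, every valid sequencing has $s<y_0<e$, and hence $f_i<y_0<g_j$ for all $i,j$. By Observation 3.3, every reordering then has at least $N^2$ pairs. The gap $N^{2-2/c}$ exceeds $n^{2-\varepsilon}$ for large $k$.

*Deordering.* Use two actions $x$ and $y$ together with the $b_l$, $f_i$ and $g_i$. The only requirements are:

- $before(x,\{f_i\})$ and $after(y,\{g_i\})$ for each $i$;
- $before(y,\{b_l\mid l\in C\})$ for each clause $C$;
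- $after(x,\{b_v,b_{\neg v}\})$ for each variable $v$.

The input plan lists the $f_i$, $x$, the $b_l$, $y$ and the $g_i$, in this order. It is valid.

Given a model of $\varphi$, keep $f_i\prec x\prec b_l$ for the false literals and $b_l\prec y\prec g_i$ for the true literals. This is a deordering with $2(N+k+Nk)\le 2NK$ pairs.

Now consider any deordering. Some topological sorting puts only the $\prec$-predecessors of $y$ before $y$, so every clause has a literal $l$ with $b_l\prec y$. Dually, every variable has a literal $l$ with $x\prec b_l$. If $x\not\prec y$, then no literal has both properties, so the literals with $b_l\prec y$ are consistent and satisfy $\varphi$. For unsatisfiable $\varphi$ it follows that $x\prec y$, and thus $f_i\prec g_j$ for all $i,j$. The gap $N/(2K)$ exceeds $n^{1-\varepsilon}$ for large $k$. □

The exponent for reordering is optimal. Returning the empty order if it is valid, and the input otherwise, gives the ratio $n^2/2$.

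## 5. Parallel Plans

Unit time is assumed from here on, and time steps are numbered from 1.

**Definition 5.1** *A* parallel plan *$P=\langle A,\prec,\#\rangle$ is a plan with an irreflexive, symmetric* non-concurrency relation *$\#$. An* execution *is a map $t:A\to\{1,2,\ldots\}$ s.t. $t(a)<t(b)$ whenever $a\prec b$, and $t(a)\ne t(b)$ whenever $a\#b$. Its* length *is its largest value.* MINIMUM PARALLEL REORDERING (MmPR) *asks for a reordering of $P$, with $\#$ unchanged, together with an execution that is as short as possible. The optimal length is denoted $opt(P)$.*

**Definition 5.2** *Two distinct actions* conflict*, written $a\mathbin{\#_0}b$, iff one of them produces or threatens a precondition of the other, or threatens a postcondition of the other.* Simple concurrency *holds iff $\#_0\subseteq\#$.*

The lower bounds will be proven for $\#=\#_0$, whereas the algorithms work for every $\#$. It is convenient to describe a reordering and its execution by a single object.

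**Definition 5.3** *A* layering *is a map $t$ from $A$ to the rational numbers. Its* layers *are the classes of actions having equal value. It is* valid *iff every sequencing of $A$ in non-decreasing order of $t$ is valid. It* separates *$\#$ iff $t(a)\ne t(b)$ whenever $a\#b$.*

**Lemma 5.4** *The value $opt(P)$ is the least number of layers in a valid layering that separates $\#$.*

**Proof:** An execution of a reordering is such a layering, since any sequencing that respects it is a topological sorting. Conversely, given such a layering $t$, let $a\prec' b$ iff $t(a)<t(b)$. This is a reordering, and numbering the layers consecutively gives an execution. □

The next lemma shows that an approximation algorithm only has to handle plans with a very small optimum, and that it may at first disregard $\#$.

**Lemma 5.5** *Let $h\in\{3,6\}$. Suppose that, for some class of plans, a polynomial-time procedure finds a valid layering with at most nine layers whenever $opt(P)<h$. Then* MmPR *for this class is approximable within $\max\{1,n/h\}$.*

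**Proof:** If $n<11340$, find the optimum by trying the constantly many maps $A\to\{1,\ldots,n\}$. Otherwise, run the procedure and check its output.

If $opt(P)<h$, then the graph $\langle A,\#\rangle$ is 5-colourable. Any 31 actions therefore include seven that are pairwise unrelated by $\#$, and these can be found by exhaustive search. As long as an original layer has at least 31 actions left, split off seven such actions as a sublayer. Then give each remaining action a sublayer of its own. Dividing a layer into consecutive sublayers preserves validity. The result separates $\#$ and has at most $n/7+9\cdot30\le n/6\le n/h$ layers.

If any step fails, then $opt(P)\ge h$. In that case return a topological sorting of $P$, which has length $n\le (n/h)\,opt(P)$. □

## 6. Reordering Parallel Plans

For general GT plans, the switch can be made to control the position of every action, including its own.

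**Theorem 6.1** *Given an irredundant total-order GT plan $P$ with positive preconditions, it is NP-hard to distinguish between the following cases under unit time:*

1. *$opt(P)\le3$;*
2. *$P$ has no reordering other than itself, and thus $opt(P)=n$.*

*This holds both for $\#=\#_0$ and for $\#=\emptyset$.*

**Proof:** Take the switch for a 3CNF formula $\varphi$ and enumerate its literal actions as $b_1,\ldots,b_{2k}$. For $1\le i\le2k$, add an action $y_i$ and the requirements

- (S4) $before(y_i,\{s,e\})$ and $after(y_i,\{s,e\})$;
- (S5) $after(y_{i-1},\{b_i,s\})$ and $before(y_i,\{b_i,e\})$.

The plan
$$P=\langle s,y_0,b_1,y_1,b_2,\ldots,b_{2k},y_{2k},e\rangle$$
meets all the requirements.

Suppose $\varphi$ has a model. Put $e$ and the actions of the true literals in layer 1, all $y_i$ in layer 2, and $s$ and the actions of the false literals in layer 3. Then S1–S3 are met by Lemma 4.2(2), and S4 and S5 are met by $e$ and $s$. The atom of each requirement is mentioned by exactly one $y_i$ and otherwise occurs only positively in postconditions. Hence every conflict is between layer 2 and another layer, so $opt(P)\le3$.

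Suppose $\varphi$ is unsatisfiable and consider a valid sequencing. Lemma 4.2(3) gives $s<y_0<e$, so S4 gives $s<y_i<e$ for all $i$. Now S5 can only be met by $y_{i-1}<b_i<y_i$. The sequencing is therefore $P$. □

The number three cannot be lowered, unless P = NP.

**Lemma 6.2** *If $opt(P)\le2$, then a valid layering with at most three layers can be found in polynomial time.*

**Proof:** Call an action *early* if it threatens a goal literal, or if another action threatens one of its preconditions. Call it *late* if it has a precondition not in $I$, or if it threatens a precondition of another action. All other actions are *neutral*.

Let $L_1,L_2$ be the layers of a valid layering, where $L_2$ may be empty. Any action in $L_1$ can come first, so its preconditions are in $I$. Any action in $L_2$ can come last, so it threatens no goal literal. If $a$ threatens a precondition of $b\ne a$, then $a$ must never immediately precede $b$, which forces $b\in L_1$ and $a\in L_2$. Hence all early actions are in $L_1$ and all late actions are in $L_2$. In particular, no action is both.

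Return the layering with the early actions first, then the neutral ones and then the late ones. To see that it is valid, consider each kind of condition.

- A precondition of an early or neutral action is in $I$. Any other action threatening it is late, and so comes afterwards.
- A precondition of a late action $b$ is threatened by no other action, since $b$ is not early. As $b$ can come first within $L_2$, the precondition is in $I$ or has a producer in $L_1$. This producer is not late, so it precedes $b$.
- An unthreatened goal literal is in $I$ or has a producer, so it holds at the end.
- If a goal literal is threatened, then all its threats are early. One of them can come last within $L_1$, so the literal has a producer in $L_2$. This producer is not early, so it follows all the threats. □

**Theorem 6.3** MmPR *for unit-time GT plans is approximable within $\max\{1,n/3\}$. Unless P = NP, it is not approximable within any ratio that is less than $n/3$ for all large $n$, even under the restrictions of Theorem 6.1.*

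**Proof:** The algorithm follows from Lemmas 5.5 and 6.2. An algorithm with a smaller ratio would return a length below $n$ in case 1 of Theorem 6.1, which is impossible in case 2. □

## 7. Restricted Cases

The reduction above relies on actions with many effects and on literals with several producers. This section turns to the much narrower class of Bäckström (1998, Theorem 7.10).

**Definition 7.1** *An action $a$ is* unary *iff $|post(a)|=1$, and* toggling *iff $\neg l\in pre(a)$ for each $l\in post(a)$. A* restricted plan *is an irredundant total-order GT plan whose actions are all toggling and unary.*

Bäckström does not formalise the absence of redundant actions, but the plans in his proof are irredundant in the present sense. The algorithm below depends on this reading. The plans in the lower bound satisfy the stronger condition that no proper subset of the actions is valid in any order.

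**Theorem 7.2** *Under unit time,* MmPR *for restricted plans is approximable within $\max\{1,n/6\}$, for arbitrary $\#$. Unless P = NP, it is not approximable within $(n-n^\varepsilon)/6$ for any $\varepsilon>0$, even if $\#=\#_0$.*

The negative half is an immediate consequence of the following gap result, which is proven in Appendix A.

**Theorem 7.3** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish $opt(P)\le6$ from $opt(P)>n-n^\varepsilon$ for restricted unit-time plans with $\#=\#_0$. This holds even if every action has at most three preconditions and no literal has more than one producer.*

The positive half occupies the rest of this section.

### 7.1 The Structure of Valid Layerings

Let $P$ be a valid total-order plan with toggling unary actions. Atoms that no action changes can be ignored. Every other atom has a value in $I$, since the first action changing it is executable. After renaming literals, all these atoms can be assumed initially false.

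The *togglers* of an atom $p$ are the actions that change it. Any other action with $p$ in its precondition is a *true-reader* of $p$, and any other action with $\neg p$ in its precondition is a *false-reader* of $p$.

**Lemma 7.4** *A layering of the actions of $P$ is valid iff the following hold for every atom $p$.*

- (L1) *The togglers of $p$ are in distinct layers and produce $p,\neg p,p,\ldots$ in that order.*
- (L2) *No reader of $p$ shares a layer with a toggler of $p$. The number of togglers of $p$ in earlier layers is odd for a true-reader and even for a false-reader.*

*In particular, every valid layering separates $\#_0$.*

**Proof:** Under L1 and L2, all preconditions hold in every sequencing that respects the layering. The final state depends only on the number of togglers of each atom, so it is the same as for $P$.

Conversely, suppose a toggler of $p$ shares a layer with another toggler or reader $b$ of $p$. The two can be placed consecutively in either order after the same prefix, and $b$ sees opposite values of $p$ in the two cases. Hence a valid layering keeps them apart. The rest of L1 and L2 restates the preconditions. □

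**Lemma 7.5** *In a restricted plan, an atom with at least two togglers has a true-reader, and an atom with at least three togglers also has a false-reader. If $opt(P)\le5$, then no atom has more than three togglers.*

**Proof:** If no reader of $p$ lies between two successive togglers of $p$ in $P$, then deleting both togglers leaves a valid sequence. This proves the first claim. By Lemma 7.4, the togglers, a true-reader and a false-reader all occupy different layers, which proves the second. □

Assume from now on that $P$ is restricted and $opt(P)\le5$. Consider valid layerings with values in $\{1,\ldots,5\}$. Every action toggles exactly one atom and is classified accordingly.

- The toggler of an atom with one toggler is a *single*.
- An atom with two togglers has an *opener*, which makes it true, and a *closer*. A true-reader lies between them, so the opener has a value in $\{1,2,3\}$ and the closer a value in $\{3,4,5\}$.
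- An atom with three togglers has two *outer* actions, which make it true, and one *middle* action. Together with any true-reader $T$ and any false-reader $F$, they fill the five layers in one of the ways shown in Table 3.

| 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $F$ | outer | $T$ | middle | outer |
| $F$ | outer | middle | outer | $T$ |
| outer | $T$ | middle | $F$ | outer |
| outer | middle | $F$ | outer | $T$ |

Table 3: The possible arrangements around an atom with three togglers.

### 7.2 Computing a Short Layering

The algorithm solves a 2SAT relaxation of L1 and L2. It then repairs the solution by moving some actions into four extra layers.

*Step 1: Local relations.* For each atom $p$ and each set $R$ of at most two readers of $p$, list all maps $t$ from $R$ and the togglers of $p$ into $\{1,\ldots,5\}$ that satisfy L1 and L2 for $p$ on these actions. Such a list is a *relation*, and its members are *tuples*. There are polynomially many relations, each with at most $5^5$ tuples.

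*Step 2: Pruning.* While some action $a$ takes a value $v$ in one relation but not in another relation involving $a$, delete all tuples with $t(a)=v$. Afterwards, $a$ takes the same set $D(a)$ of values in all relations involving it. Tuples that are restrictions of a valid layering are never deleted. The classification above gives the bounds in Table 4.

| Role of $a$ | $D(a)$ is contained in |
|---|---|
| opener | $\{1,2,3\}$ |
| closer | $\{3,4,5\}$ |
| middle action | $\{2,3,4\}$ |
| outer action | $\{1,2,4,5\}$ |
| true-reader of an atom with three togglers | $\{2,3,5\}$ |
| false-reader of an atom with three togglers | $\{1,3,4\}$ |

Table 4: Possible values after pruning.

*Step 3: Relaxation.* Treat the statements $t(a)\le j$, for $1\le j\le4$, as Boolean variables, with negations $t(a)\ge j+1$. For each relation, collect all clauses of at most two such literals that hold *throughout* it, ie in each of its tuples. This 2CNF formula is satisfiable, since any valid layering with values in $\{1,\ldots,5\}$ satisfies it. Compute a model in polynomial time (Aspvall, Plass, & Tarjan, 1979).

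The clauses include the implications from $t(a)\le j$ to $t(a)\le j+1$, and they exclude each value outside $D(a)$. The model therefore describes a map $\lambda$ with $\lambda(a)\in D(a)$. By construction, it has the following property, which will be used without further comment:

> An implication between two statements of the form $t(a)\le j$ or $t(a)\ge j$ that holds throughout some relation also holds for $\lambda$.

*Step 4: Repair.* Return the layering
$$
\mu(a)=\begin{cases}
0 & \text{if $a$ is a single and } 1\in D(a),\\
6 & \text{if $a$ is a single, } 1\notin D(a) \text{ and } 5\in D(a),\\
3/2 & \text{if $a$ is outer, } \lambda(a)=2 \text{ and } 1\in D(a),\\
9/2 & \text{if $a$ is outer, } \lambda(a)=4 \text{ and } 5\in D(a),\\
\lambda(a) & \text{otherwise.}
\end{cases}
$$

An action moves earlier only if $1\in D(a)$, and later only if $5\in D(a)$. Openers, closers and middle actions never move.

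**Lemma 7.6** *Let $a$ and $b$ be actions of a common relation.*

1. *If $t(a)<t(b)$ throughout the relation, then $\mu(a)<\mu(b)$.*
2. *Suppose that $t(a)\le2$ implies $t(a)<t(b)$ throughout the relation. If $a$ is not an opener, $\lambda(a)\le2$, $\mu(a)\ne6$ and $\mu(b)=\lambda(b)$, then $\mu(a)<\mu(b)$.*
3. *Suppose that $t(a)\ge4$ implies $t(b)<t(a)$ throughout the relation. If $a$ is not a closer, $\lambda(a)\ge4$, $\mu(a)\ne0$ and $\mu(b)=\lambda(b)$, then $\mu(b)<\mu(a)$.*

**Proof:** (1) For every $j$, $t(a)\ge j$ implies $t(b)\ge j+1$, so $\lambda(a)<\lambda(b)$. Furthermore, $5\notin D(a)$ and $1\notin D(b)$. Hence $\mu(a)\le\lambda(a)<\lambda(b)\le\mu(b)$.

(2) Since $t(a)\le2$ implies $t(b)\ge2$, it holds that $\lambda(b)\ge2$. If $1\in D(a)$, then $a$ is a single or an outer action by Table 4, so $\mu(a)\le3/2$. If $1\notin D(a)$, then $\mu(a)=2$. In this case $t(a)\le2$ implies $t(b)\ge3$, so $\lambda(b)\ge3$.

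(3) In the same way, $\lambda(b)\le4$. If $5\in D(a)$, then $a$ is a single or an outer action, so $\mu(a)\ge9/2$. Otherwise $\mu(a)=4$, and $t(a)\ge4$ implies $t(b)\le3$, so $\lambda(b)\le3$. □

**Theorem 7.7** *If $P$ is a restricted unit-time plan with $opt(P)\le5$, then $\mu$ is a valid layering with at most nine layers, and it is computed in polynomial time.*

**Proof:** The running time and the number of layers are clear. By Lemma 7.4, it remains to verify L1 and L2 for each atom $p$.

*One toggler.* Each reader is on the required side of the toggler throughout their relation, so Lemma 7.6(1) applies.

In the other cases, the togglers of $p$ have $\mu$-values between 1 and 5. If a reader $r$ has $\mu(r)=0$, then some tuple has $t(r)=1$, so $r$ is a false-reader and satisfies L2. If $\mu(r)=6$, then some tuple has $t(r)=5$, so $r$ requires the value that $p$ has after all its togglers, and L2 holds again. Only readers with $\mu(r)\notin\{0,6\}$ are considered below.

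*Two togglers.* Let $o$ be the opener and $c$ the closer. Lemma 7.6(1) gives $\mu(o)<\mu(c)$ and places every true-reader between them.

Let $r$ be a false-reader. All tuples have $t(o)\le3\le t(c)$. Hence $3\notin D(r)$, tuples with $t(r)\le2$ have $t(r)<t(o)$, and tuples with $t(r)\ge4$ have $t(c)<t(r)$. If $r$ is an opener, then only the first kind of tuple occurs. If $r$ is a closer, then only the second kind occurs. Lemma 7.6(1) applies in both cases. For any other $r$, part 2 or part 3 of the lemma applies, according to whether $\lambda(r)\le2$ or $\lambda(r)\ge4$. Thus $\mu(r)<\mu(o)$ or $\mu(c)<\mu(r)$.

*Three togglers.* Let $m$ be the middle action. In every tuple, one outer action has a value at most 2 and the other a value at least 4. This is expressed by clauses of Step 3, so the outer actions can be named $f$ and $g$ s.t. $\lambda(f)\le2$ and $\lambda(g)\ge4$. By Table 3, $f$ is the first toggler in any tuple with $t(f)\le2$, and $g$ is the last toggler in any tuple with $t(g)\ge4$. Parts 2 and 3 of Lemma 7.6 give $\mu(f)<\mu(m)<\mu(g)$, which is L1.

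Let $T$ be a true-reader. Since $D(T)\subseteq\{2,3,5\}$ and $\mu(T)\ne6$, it holds that $\mu(T)=\lambda(T)$. Lemma 7.6(2) gives $\mu(f)<\mu(T)$. It remains to place $T$ before $m$ or after $g$.

- If $\lambda(T)=2$, then $\lambda(m)\ge3$, since $t(T)\le2$ implies $t(m)\ge3$.
- If $\lambda(T)=5$, then $\lambda(g)=4$, since $t(T)\ge5$ implies $t(g)\le4$. Hence $\mu(g)\le9/2<\mu(T)$.
- If $\lambda(T)=3$, then $D(T)$ lacks 2 or 5. Otherwise $T$ would be a single by Table 4, and $\mu(T)$ would be 6. So $t(T)=3$ is equivalent to $t(T)\le3$ or to $t(T)\ge3$ throughout the relation. By Table 3 it implies $t(m)\ge4$. Hence $\mu(T)<\mu(m)$.

Let $F$ be a false-reader. Since $D(F)\subseteq\{1,3,4\}$ and $\mu(F)\ne0$, it holds that $\mu(F)=\lambda(F)$. Lemma 7.6(3) gives $\mu(F)<\mu(g)$. It remains to place $F$ after $m$ or before $f$.

- If $\lambda(F)=4$, then $\lambda(m)\le3$, since $t(F)\ge4$ implies $t(m)\le3$.
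- If $\lambda(F)=1$, then $\lambda(f)=2$, since $t(F)\le1$ implies $t(f)\ge2$. Hence $\mu(F)<3/2\le\mu(f)$.
- If $\lambda(F)=3$, then $D(F)$ lacks 1 or 4, since otherwise $F$ would be a single with $\mu(F)=0$. So $t(F)=3$ is equivalent to $t(F)\le3$ or to $t(F)\ge3$ throughout the relation. It implies $t(m)\le2$. Hence $\mu(m)<\mu(F)$.

This establishes L2. □

The positive half of Theorem 7.2 now follows from Lemma 5.5 with $h=6$. Since valid layerings of restricted plans separate $\#_0$, the following is also obtained.

**Corollary 7.8** *If a restricted unit-time plan with $\#=\#_0$ has a reordering of length at most five, then one of length at most nine can be found in polynomial time.*

## 8. Related Work

The problems studied here, and the restrictions in Section 7, were introduced by Bäckström (1998). In addition to the bounds mentioned in Section 1, he derived logarithmic lower bounds for the two minimum-constrained problems from MINIMUM COVER, under assumptions stronger than P ≠ NP.

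Aghighi and Bäckström (2017) analysed the parameterised complexity of deordering, reordering and parallel execution. Bercher and Olz (2020) proved that deordering for minimum makespan is NP-complete for partial-order plans, with or without causal links, and they also considered reordering. Oates and Bercher (2026) compared makespan across plan representations and proved that finding an optimal parallel representation of a causal-link plan is NP-complete. Muise, Beck, and McIlraith (2016) compute minimum deorderings and reorderings with MaxSAT. Bercher, Haslum, and Muise (2024) survey the area. None of this work appears to improve the approximation bounds of 1998.

Several ingredients of the proofs have earlier sources. Encoding a truth assignment by the actions that precede a distinguished action is familiar from hardness proofs for partially ordered events (Chapman, 1987; Nebel & Bäckström, 1994). Atoms that are switched on and then off, with other actions placed inside or outside the resulting interval, occur in Bäckström's own reduction. Requiring an action to stay outside such an interval is the kind of choice found in the polygraphs of Papadimitriou (1979), for which acyclicity is NP-complete. Appendix A must realise such choices within six layers, while also supplying a valid input plan.

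On the algorithmic side, Step 2 is arc consistency (Mackworth, 1977). Step 3 follows the principle that constraints closed under a majority operation reduce to binary ones (Jeavons, Cohen, & Cooper, 1998). The present constraints are not all closed under the median, which is why Step 4 is needed. Searching small vertex sets for independent sets, as in Lemma 5.5, is a standard device in approximate colouring (eg Berger & Rompel, 1990).

## 9. Discussion

The algorithms with ratios $n/3$ and $n/6$ serve to locate the thresholds, and they often return a sequential plan. The lower bounds show that this is essentially unavoidable in the worst case. The difficulty does not come from resource conflicts, since both gap constructions also work with $\#=\emptyset$. It lies in finding a valid order that differs substantially from the given one. Nor is the bound in Theorem 7.3 an artefact of counting only actions, since its plans contain $O(n)$ literals in total.

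Some questions remain. The upper bounds assume unit time, and arbitrary durations may lead to other constants. The ratio $n/6$ depends on irredundancy through Lemma 7.5. For toggling unary plans that may contain redundant actions, the results only place the threshold between $n/6-o(n)$ and $n/3$. For minimum-constrained deordering, a gap remains between $n^{1-\varepsilon}$ and $n^2/2$. Parallel deordering is not covered, since the fast executions constructed here reverse orderings of the input plan.

## 10. Conclusions

Assuming P ≠ NP, the best polynomial-time approximation ratio for parallel reordering of unit-time GT plans is $n/3$. For irredundant total-order plans with toggling unary actions it is $n/6$, up to a lower-order term. This strengthens the known NP-hardness result for that class to a lower bound with the optimal leading constant. For minimum-constrained reordering, the trivial quadratic ratio has the optimal exponent. Sublinear guarantees for parallel reordering will thus require restrictions beyond unary toggling effects, unique producers and three preconditions per action.

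## Appendix A

**Theorem 7.3** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish $opt(P)\le6$ from $opt(P)>n-n^\varepsilon$ for restricted unit-time plans with $\#=\#_0$. This holds even if every action has at most three preconditions and no literal has more than one producer.*

**Proof:** The reduction is from 3SAT. Given $\varphi$, introduce a new variable $z$, and replace each clause $l\vee l'\vee l''$ by
$$(l\vee l'\vee q)\wedge(\neg q\vee l''\vee\neg z),$$
using a new variable $q$ for each clause. Call the result $\psi$. It has a model with $z$ true iff $\varphi$ is satisfiable. It always has a model with $z$ false, obtained by making every $q$ true.

*The actions.* All atoms are initially false, and they are of two kinds.

- An upper-case atom $X$ has an opener $X^+$, with precondition $\neg X$ and postcondition $X$, and a closer $X^-$, with precondition $X$ and postcondition $\neg X$. The goal contains $\neg X$.
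- A lower-case atom $x$ has one action, also called $x$, with precondition $\neg x$ and postcondition $x$. The goal contains $x$.

For each variable of $\psi$ and each of its two literals $l$, there are atoms $V_l$, $r_l$ and $d_l$. Each clause $l_0\vee l_1\vee l_2$ of $\psi$ has its own atoms $W_j$ and $w_j$, with $j\in\{0,1,2\}$ taken modulo 3. The actions of all these atoms form the *core*. Let $K$ be their number and let $N=K^{\lceil1/\varepsilon\rceil}$. Finally, there are atoms $U_i$ and $u_i$ for $1\le i\le N$, which represent the workshop of Section 2. Thus $n=3N+K$ and $K\le n^\varepsilon$. Table 5 lists all further preconditions.

| Action | Further preconditions |
|---|---|
| $V_l^+$, $V_l^-$ | none |
| $r_l$ | $V_l$ |
| $d_l$ | $\neg V_l$, $V_{\neg l}$ |
| $W_j^+$ | $\neg d_{l_j}$, $\neg W_{j+1}$ |
| $w_j$ | $W_j$ |
| $W_j^-$ | $r_{l_{j-1}}$ |
| $U_i^+$ | $\neg d_z$ |
| $u_i$ | $U_i$, and $\neg U_{i+1}$ if $i<N$ |
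| $U_i^-$ | $r_z$, and $\neg U_{i-1}$ if $i>1$ |

Table 5: Preconditions in the proof of Theorem 7.3.

Every action is toggling and unary and has at most three preconditions, and no literal has two producers. Moreover, no proper subset of the actions is valid in any order. The goal needs every lower-case action. These need all the openers, because of the preconditions of $r_l$, $w_j$ and $u_i$. The goal then needs all the closers.

*Claim 1. Every model of $\psi$ yields a layering of the core, with values in $\{1,\ldots,6\}$, that satisfies L1 and L2.*

Place the actions for each literal as follows.

| | $V_l^+$ | $r_l$ | $V_l^-$ | $d_l$ |
|---|---|---|---|---|
| $l$ true | 1 | 2 | 4 | 5 |
| $l$ false | 4 | 5 | 6 | 3 |

In both cases, $r_l$ lies strictly between the togglers of $V_l$. The action $d_l$ lies strictly outside them and strictly between the togglers of $V_{\neg l}$.

In each clause choose a true literal $l_j$. Give the triple $(W_h^+,w_h,W_h^-)$ the values
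$$(1,2,3)\ \text{ for } h=j+1,\qquad(2,3,6)\ \text{ for } h=j+2,\qquad(4,5,6)\ \text{ for } h=j.$$
The conditions on the atoms $W_h$ hold, since $1\notin[2,6]$, $2\notin[4,6]$ and $4\notin[1,3]$. The openers in layers 1 and 2 precede every $d_l$, and $W_j^+$ in layer 4 precedes $d_{l_j}$ in layer 5. The closers in layer 6 follow every $r_l$, and $W_{j+1}^-$ in layer 3 follows $r_{l_j}$ in layer 2. This proves the claim.

*The input plan.* Apply Claim 1 to the known model with $z$ false, and let $\sigma$ list the core in order of layers. Define
$$P=\langle U_1^+,u_1,U_2^+,u_2,\ldots,U_N^+,u_N\rangle;\ \sigma;\ \langle U_1^-,\ldots,U_N^-\rangle,$$
where the semicolon denotes concatenation. No core action mentions a workshop atom, and the workshop preconditions in Table 5 hold in this order. Hence $P$ is a valid restricted plan, and it is constructed in polynomial time.

*Claim 2. If $\varphi$ is unsatisfiable, then $d_z<r_z$ in every valid sequencing.*

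Given a valid sequencing, call a literal $l$ true iff $d_{\neg l}<d_l$. This defines a truth assignment. Suppose $l$ is false. Since $d_{\neg l}$ requires $V_l$, it holds that $d_l<d_{\neg l}<V_l^-$. Since $d_l$ requires $\neg V_l$, it must then precede $V_l^+$, which precedes $r_l$. Thus
$$l\text{ false}\ \Longrightarrow\ d_l<r_l.\tag{1}$$

In each clause there is an index $j$ with $W_{j+1}^+<W_j^+$, since the three opposite inequalities would form a cycle. As $W_j^+$ requires $\neg W_{j+1}$, it also follows $W_{j+1}^-$. Table 5 now gives
$$r_{l_j}<W_{j+1}^-<W_j^+<d_{l_j}.$$
By (1), $l_j$ is true. The assignment is therefore a model of $\psi$. If $\varphi$ is unsatisfiable, then $z$ is false in this model, and (1) proves the claim.

*The satisfiable case.* Apply Claim 1 to a model with $z$ true. Then $r_z$ is in layer 2 and $d_z$ is in layer 5. Give $(U_i^+,u_i,U_i^-)$ the values $(1,2,3)$ for odd $i$ and $(4,5,6)$ for even $i$. Every $U_i^+$ precedes $d_z$, every $U_i^-$ follows $r_z$, and neighbouring triples occupy disjoint intervals. By Lemma 7.4, the layering is valid and separates $\#_0$. Hence $opt(P)\le6$.

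*The unsatisfiable case.* By Claim 2, every valid sequencing has $U_i^+<d_z<r_z<U_j^-$ for all $i$ and $j$. Let $i<N$. The action $U_{i+1}^-$ requires $\neg U_i$ and follows $U_i^+$, so it follows $U_i^-$. Consequently
$$U_i^+<u_i<U_i^-<U_{i+1}^-.$$
The action $u_i$ requires $\neg U_{i+1}$ and precedes $U_{i+1}^-$, so it precedes $U_{i+1}^+$. Every valid sequencing thus contains the chain
$$U_1^+<u_1<U_2^+<\cdots<u_{N-1}<U_N^+<d_z<r_z<U_1^-<\cdots<U_N^-.$$
By Observation 3.3, so does every reordering. The chain has $3N+1$ actions, whence $opt(P)\ge3N+1>n-K\ge n-n^\varepsilon$. □

## References

Aghighi, M., & Bäckström, C. (2017). Plan reordering and parallel execution: A parameterized complexity view. In *Proc. AAAI-17*.

Aspvall, B., Plass, M. F., & Tarjan, R. E. (1979). A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters, 8*, 121–123.

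Bäckström, C. (1998). Computational aspects of reordering plans. *Journal of Artificial Intelligence Research, 9*, 99–137. arXiv:1105.5441.

Bercher, P., Haslum, P., & Muise, C. (2024). A survey on plan optimization. In *Proc. IJCAI-24*, 7941–7950.

Bercher, P., & Olz, C. (2020). POP ≡ POCL, right? Complexity results for partial order (causal link) makespan minimization. In *Proc. AAAI-20*.

Berger, B., & Rompel, J. (1990). A better performance guarantee for approximate graph coloring. *Algorithmica, 5*, 459–466.

Chapman, D. (1987). Planning for conjunctive goals. *Artificial Intelligence, 32*, 333–377.

Fink, E., & Yang, Q. (1992). Formalizing plan justifications. In *Proc. 9th Conference of the Canadian Society for Computational Studies of Intelligence*.

Jeavons, P., Cohen, D., & Cooper, M. C. (1998). Constraints, consistency and closure. *Artificial Intelligence, 101*, 251–265.

Mackworth, A. K. (1977). Consistency in networks of relations. *Artificial Intelligence, 8*, 99–118.

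Muise, C., Beck, J. C., & McIlraith, S. A. (2016). Optimal partial-order plan relaxation via MaxSAT. *Journal of Artificial Intelligence Research, 57*, 113–149.

Nebel, B., & Bäckström, C. (1994). On the computational complexity of temporal projection, planning, and plan validation. *Artificial Intelligence, 66*, 125–160.

Oates, H., & Bercher, P. (2026). Makespan investigations of sequential, parallel, PO, and POCL plans. In *Proc. AAAI-26*.

Papadimitriou, C. H. (1979). The serializability of concurrent database updates. *Journal of the ACM, 26*, 631–653.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing, 3*, 103–128.
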